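# Monte Carlo Exploring Policies in Partially Observable Multiagent Settings: Random Starts Can Be Exponentially Slower than Round Robin

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MCES-P template learns a finite-horizon policy by picking an observation history and an action, and keeping the transformed policy if it is better. Its PAC analysis bounds the cost of each transformation and leaves the order of the picks free. We ask whether that order affects the number of transformations. For a fixed horizon and action set, every round-robin order makes a number of transformations linear in the size of the policy. Uniformly random picks behave very differently. We construct a two-agent game with horizon three, eight actions and observation set $\Omega$ in which they make $2^{c|\Omega|^{1/5}}$ transformations with overwhelming probability, for a constant $c>0$. Horizon three is the least at which this can happen. Exponential lower bounds also hold from a uniformly random seed policy, and with two actions at horizon nine.

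## 1. INTRODUCTION

Reinforcement learning under partial observability may proceed by local search among policies. Perkins' Monte Carlo exploring starts for POMDPs (MCES-P) [1] changes one entry of a policy at a time. Ceren, Doshi and Banerjee [2] apply it to policies over observation histories in multiagent settings. Following Greiner [3], they show that with high probability their instantiation MCESP+PAC climbs through strictly improving policies to an $\epsilon$-local optimum.

This guarantee does not say how long the climb is, nor whether its length depends on how the next history and action are picked. The description in [2] picks them at random. Cycling through a fixed list appears to be an interchangeable choice, because both methods try all transformations equally often. We show that the two are far from interchangeable, even at the horizon of three used in the experiments of [2]. This paper makes the following contributions:

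1. Our main result is that random picks can require exponentially many transformations at horizon three, with eight actions and a deterministic opponent.
2. We extend this bound to a uniformly random seed policy, and to two actions at a constant horizon.
3. We show that both the randomness and the third time step are needed. Round-robin orders are linear at every fixed horizon, and random picks are polynomial at horizon two.

The lower bound rests on the observation that hill climbing can extract coin tosses from its own schedule. Our game uses these tosses to guess the next state of a long counter, and discards every wrong guess.

As is customary in local search, *exponential* means at least $2^{N^c}$ for instance size $N$ and a constant $c>0$. We compare policies exactly, so sampling error plays no part in the slowdown. Section 4.3 relates this to the sampled algorithm.

## 2. RELATED WORK

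The analyses in [1, 2, 3] bound the samples needed at each stage of the climb. The number of stages is better understood in work on valued constraints, where a horizon-$T$ policy corresponds to an assignment in an instance of treedepth at most $T$.

Kaznatcheev and Volgering [4] give instances of pathwidth three in which every ascent from some assignment is exponential. These defeat random picks, but their treedepth grows logarithmically with their size; see [5, 6].

The closest work is that of Cohen et al. [5]. They give a Boolean instance of treedepth three, with pairwise constraints, in which *some* ascent is exponential. They also show that a linear ascent always exists at that depth, and conjecture that polynomial ascents exist at every constant depth (see [6]). Our lower bound concerns the ascent that the algorithm actually follows. We know of no published superpolynomial lower bound for random ascent at bounded treedepth.

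On the positive side, random ascent is efficient on a class of instances on which steepest ascent is exponential [7]. Kaznatcheev [8] obtains efficiency bounds from the vertex cover number, which is one at horizon two. Outside bounded depth, Friedmann, Hansen and Zwick [9] use randomized counters in Markov decision processes to obtain superpolynomial bounds for random pivoting.

We borrow several devices. Clocked simulation of a computation by local search is familiar from PLS reductions [10]. Coins are extracted from a random scheduler in population protocols [11]. Packing several equations into one is standard in knapsack reductions. Our round-robin bound adapts the removal of equivalent subtrees used for reconfiguration [12] and synchronous dynamical systems [13].

## 3. BACKGROUND

Agent $i$ has actions $A$, observations $\Omega$ and horizon $T$. The other agent $j$ follows a fixed policy or a fixed distribution over policies. A policy $\pi$ of $i$ assigns an action to each observation history of length less than $T$. These histories are the *nodes* of a tree with $T$ levels. Let $N=|A|\sum_{t<T}|\Omega|^t$ be the number of history-action pairs.

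The probability of a history $h$, and the expected reward received there, depend on $\pi$ only through its actions at the prefixes $h_0,\dots,h_t=h$. Hence the value of $\pi$ has the form

$$V(\pi)=\sum_h g_h\big(\pi(h_0),\dots,\pi(h_t)\big). \tag{1}$$

Conversely, every function of this form is the value function of a two-agent game. First absorb each term into one belonging to a history of length $T-1$. Let $i$ receive only public observations, independent and uniform, and let the state record them. Let $j$ privately observe $i$'s actions, and let its last action be the list of $i$'s earlier actions. With discount factor $\gamma$, pay $i$ the reward $(|\Omega|/\gamma)^{T-1}g_h$ at the last step and nothing before.

We may therefore specify a game by a tree and a sum of terms, each depending on nodes along one root-to-leaf path. Histories outside the specified tree do not affect $V$.

A *move* changes the action at one node, and is *improving* if it strictly increases $V$. After picking a pair $(h,a)$, the learner uses one of two rules:

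- The **plain rule** moves $h$ to $a$ if this is improving.
- The **greedy rule** moves $h$ to its best action if this is improving, with ties among best actions broken in a fixed order. This is the update in Algorithm 1 of [2].

The **random schedule** picks pairs independently and uniformly. A **round-robin schedule** repeats a fixed ordering of all pairs, and one repetition is a *sweep*. Each adopted move is a *transformation*. The run stops when no move is improving. All numbered results hold for both rules.

## 4. THE ORDER OF EXPLORING STARTS

### 4.1 Round Robin and Short Horizons

We begin with two cases in which the climb is short.

**PROPOSITION 1 (ROUND ROBIN).** *There is a function $f$ such that, for every game and seed policy, every round-robin schedule stops within $f(T,|A|)$ sweeps. It therefore makes at most $f(T,|A|)\,N$ transformations.*

The function $f$ grows very quickly, but it does not depend on the observations, states, rewards or opponent. Proofs of all results are in the Appendix.

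**PROPOSITION 2 (HORIZON TWO).** *If $T\le2$, then for every game and seed policy the random schedule stops after $O\big(|\Omega|^2|A|^4\log(2|\Omega||A|)\big)$ picks in expectation.*

### 4.2 Random Starts at Horizon Three

**THEOREM 3 (EXPONENTIAL CLIMB).** *For every sufficiently large $n$ there are a game and a seed policy, with $T=3$, $|A|=8$ and $|\Omega|=O(n^5)$, on which the random schedule makes at least $2^n$ transformations with probability at least $1-2e^{-n}$. All policy values are integers with $O(n)$ bits.*

By Proposition 1, every round-robin schedule makes $O(|\Omega|^2)$ transformations in the same game. The slowdown does not require a carefully chosen seed, or more than two actions.

**COROLLARY 4 (RANDOM SEEDS AND TWO ACTIONS).** *In each of the following cases there are games with $|\Omega|=n^{O(1)}$ on which the random schedule makes at least $2^n$ transformations with probability $1-O(1/n)$:*

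1. *$T=3$, $|A|=9$, and the seed policy is uniformly random;*
2. *$T=9$, $|A|=2$, and the seed policy is specified.*

In the language of [5], case 2 says that random ascent is exponential on Boolean instances of treedepth at most nine.

### 4.3 Sampled Comparisons

Consider Algorithm 1 of [2] with random picks, $\epsilon=1/2$, and exact values in place of its estimates. It resets all sample counts after each transformation. Its test at the full sample size $k_m$ is triggered by a condition on counts that is the same at all histories. With this test alone, the next transformed history is uniform among those that can be improved. This is the law of the greedy rule.

MCESP+PAC also has an early test. In the notation of [2], its threshold exceeds

$$\frac{\epsilon}{2}\sqrt{1+\frac{\ln(k_m-1)}{\ln(2N/\delta_m)}}.$$

Our game contains a penalty $M$ that may be increased without altering any improving move of the run. Increasing it sends $k_m$ to infinity. Thus, at the cost of the bound on bit length, we can ensure that the early test never succeeds. A sampled run agrees with this exact run until sampling error changes the outcome of a comparison.

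The value range in Theorem 3 is exponentially larger than $\epsilon$. This is unavoidable, since $2^n$ gains of at least $\epsilon/2$ must fit within it. The theorem rules out any bound on the number of stages that is polynomial in $N$ and the number of bits of precision.

## 5. A GAME THAT COUNTS BY GUESSING

### 5.1 Counter and Battery

We need a counter whose next state is easy to guess and can be verified by one linear equation.

**LEMMA 5 (SPARSE COUNTER).** *There is an affine function $\Phi$ on $\{0,1\}^{5n}$, with integer coefficients of $O(n)$ bits, such that $\Phi(\mathbf b)=t$ has exactly one solution $\mathbf b^t$ for each $t=0,\dots,2^n$. Consecutive solutions differ in at most three coordinates.*

Set
$$J=12n(5n+1)^3,\qquad B=9n(J+1).$$
The game has $5n$ *counter cells* and $B$ *battery cells*. Each cell $c$ stores a bit $b_c$. Put $k_c=5n$ for counter cells and $k_c=J$ for battery cells.

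The climb will proceed in *rounds*. In each round, cell $c$ tosses a coin $\eta_c$ that equals 1 with probability $1/(k_c+1)$. The counter cells propose to flip the bits whose coins are 1. Let

$$\Delta=\Phi(\mathbf b\oplus\boldsymbol\eta)-\Phi(\mathbf b),$$

where the vectors range over the counter cells. The proposal is accepted or rejected, and each bit $b$ is replaced by the bit $b'$ in Table 1.

| Cell | On accept | On reject |
|---|---|---|
| Counter | $b\oplus\eta$ | $b$ |
| Battery | $\eta$ | $b\vee\eta$ |

Table 1: The updated bit $b'$.

Only proposals with $\Delta=1$ will be accepted. Hill climbing must gain value even in a rejected round, and that gain comes from battery bits turning to 1. Each advance of the counter pays for resetting the battery.

### 5.2 The Policy Tree

We identify each node with the action it holds. The root $x$ holds one of eight *phases*. Its children are a *copy* $\bar x$ and one node $y_c$ for each cell. The children of $y_c$ are a copy $\bar y_c$ and $k_c$ *timers*. The tree has three levels and needs $|\Omega|=1+5n+B=O(n^5)$ observations.

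Each timer holds 0 or 1. Each of $y_c,\bar y_c$ holds either an *idle* action $b\in\{0,1\}$ or a *tossed* action $e=\langle b,\eta\rangle\in\{0,1\}^2$. Their remaining actions are illegal.

A policy is *legal* if $x$ equals $\bar x$ or is a successor of $\bar x$, and every cell satisfies the row of Table 2 for $x$, for some $b$ and $\eta$.

| Phase $x$ | Code | Successors | Legal $(\bar y_c,y_c)$ | Timers | $p(x)$ |
|---|---|---|---|---|---|
| toss | 000 | low, high | $(b,b),(b,e),(e,e)$ | free | $0$ |
| low | 100 | accept, fail | $(e,e)$ | all $\eta$ | $0$ |
| high | 010 | fail | $(e,e)$ | all $\eta$ | $0$ |
| fail | 110 | reject | $(e,e)$ | all $\eta$ | $1$ |
| accept | 101 | rest | $(e,e),(e,b'),(b',b')$ | free | $-3-5B$ |
| reject | 111 | pause | $(e,e),(e,b'),(b',b')$ | free | $-3$ |
| pause | 011 | rest | $(b,b)$ | all 0 | $-2$ |
| rest | 001 | toss | $(b,b)$ | all 0 | $-1$ |

Table 2: The phases. Here $e=\langle b,\eta\rangle$, and $b'$ is its update in Table 1. The codes are used only for Corollary 4.

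### 5.3 The Value Function

The *effective bit* of a cell is $b$ if $y_c$ is the idle action $b$. If $y_c=\langle b,\eta\rangle$, it is $b'$ in phases accept and reject, and $b$ otherwise. Let

$$\Theta=(2B+1)\,\Phi(\text{effective counter bits})+\sum(\text{effective battery bits}).$$

Let $s$ be the number of timers of cell $c$ that hold 1, and write $[\cdot]$ for an indicator. In phases toss, low and high, the cell has score

$$\sigma_c=[\bar y_c\text{ is tossed}]+s+\begin{cases}0&y_c\text{ idle},\\ 2k_c-1-2s&y_c=\langle b,0\rangle,\\ -(2k_c-1-2s)&y_c=\langle b,1\rangle.\end{cases} \tag{2}$$

In phases accept and reject, it has score

$$\sigma_c=[y_c\text{ is idle}]+[\bar y_c\text{ is idle}]-s. \tag{3}$$

In the other phases $\sigma_c=0$. For legal policies define

$$\begin{aligned}V_{\rm major}&=5\Theta+p(x),\\ V_{\rm minor}&=[\bar x=x]+\sum_c\sigma_c+(4-2\Delta)[x=\text{low}]+(2\Delta-2)[x=\text{high}],\end{aligned}$$

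where $\Delta$ is read from the tossed actions $y_c$. Choose an integer $K$ greater than the range of $V_{\rm minor}$, and put

$$V=K\,V_{\rm major}+V_{\rm minor}. \tag{4}$$

Legal policies are thus compared first by $V_{\rm major}$ and then by $V_{\rm minor}$.

Because $\Phi$ is affine and the scores are affine in $s$, Eq. 4 is a sum of terms on the paths $(x,\bar x)$, $(x,y_c,\bar y_c)$ and $(x,y_c,\text{timer})$. Legality is a conjunction of conditions on the same paths. Extend $V$ to all policies by setting undefined terms to zero and subtracting a penalty $M$ for each violated condition. Take $M$ greater than the range of the unpenalized sum.

Then $V$ has the form of Eq. 1, and no improving move leads from a legal policy to an illegal one. Both $K$ and $M$ may be taken to be $2^{O(n)}$.

Call a legal policy *resting* if $x=\bar x=\text{rest}$.

**LEMMA 6 (ONE ROUND).** *From a resting policy, the run first gives each cell a coin $\eta_c$. Then one of the following occurs:*

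1. *It accepts, reaching the resting policy given by the accept column of Table 1. This requires $\Delta=1$.*
2. *It does not accept, and some battery cell has $(b_c,\eta_c)=(0,1)$. It then reaches the resting policy given by the reject column.*
3. *It does not accept, no such battery cell exists, and it stops.*

*Under the random schedule, conditionally on the past, the coins are independent and $\Pr(\eta_c=1)=1/(k_c+1)$. Given coins with $\Delta=1$, acceptance has probability at least $1/2$.*

The lemma also shows why round robin is fast in this game. Under the plain rule, every round starts at the same place in the order, so each coin is a fixed function of its cell's bit. Every map $u:\{0,1\}\to\{0,1\}$ satisfies $u^3=u$, so the counter advances at most twice. Two rejections cannot be consecutive, because the first uses up every battery cell that could pay for the second. The run stops within six rounds.

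## 6. CONCLUDING REMARKS

At horizon three, the order of exploring starts can decide whether MCES-P makes linearly or exponentially many transformations. A fixed order keeps subtrees of the same type in step, whereas a random order separates them and lets them store a large counter. Drawing one random ordering and reusing it is enough to recover the bound of Proposition 1.

These are worst-case results, and we make no claim about the benchmark domains of [2]. We have not optimized the exponent $1/5$ or the number of actions. For two actions, the least horizon at which random picks can be exponential lies between three and nine, and remains open.

## APPENDIX

**Proof of Proposition 1.** We shrink the tree from the bottom up, preserving which sweeps contain a transformation. Suppose that every subtree with $r<T$ levels has at most $n_r$ nodes, starting from $n_1=1$. Define the *type* of such a subtree, up to isomorphism, by:

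- its shape and seed actions;
- the relative order in the schedule of all pairs belonging to its nodes and its ancestors;
- the sign of the gain of each move inside it, for each assignment to it and its ancestors.

By Eq. 1, these gains depend on no other nodes. The number of types is bounded by a number $\tau_r$ that depends only on $n_r$, $T$ and $|A|$.

Consider two sibling subtrees of the same type. Between consecutive picks of their ancestors, they undergo corresponding picks in the same order. Both rules depend only on signs of gains. By induction, the two subtrees hold corresponding actions whenever an ancestor is picked and at the end of each sweep.

Delete one of them and add its terms $g_h$ to the corresponding terms of the other. Gains in the surviving subtree are sums of two numbers of the same sign, so its type is unchanged. Whenever an ancestor is picked, its gains are as before. Gains at other nodes are unaffected. Hence the run on the surviving nodes is unchanged, and a sweep contains a transformation exactly when it did before.

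Repeating this leaves at most $\tau_r$ children at each parent, so we may take $n_{r+1}=1+n_r\tau_r$. The final tree has at most $n_T$ nodes and $|A|^{n_T}$ policies. Each sweep containing a transformation strictly increases its value, so there are fewer than $|A|^{n_T}$ such sweeps. A sweep without a transformation occurs only at a local optimum. ∎

**Proof of Proposition 2.** The case $T=1$ is immediate. For $T=2$, write $V(\pi)=\sum_o g_o(\pi(\emptyset),\pi(o))$, which has $D=|\Omega||A|^2$ parameters.

The run depends only on the signs of differences $V(\pi')-V(\pi)$. These are linear forms in the parameters, with coefficients in $\{-1,0,1\}$. Require each form to be at least 1, equal to 0, or at most $-1$, according to its sign. This system is feasible by scaling. It has a solution obtained by solving a nonsingular square subsystem with the other variables zero. By Cramer's rule, clearing the denominator gives an integer solution with entries at most $D!$ in absolute value. We may therefore assume that $V$ is integral, with range at most $2|\Omega|D!$.

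Let $G(a)$ be the best value of a policy with root action $a$. Call these numbers *levels*. Suppose the current value $V$ is not a level. Let $\ell$ be the next level above it, and put $X=\max(\ell-V,0)$.

If the root holds $a$, the best gains available at the separate leaves sum to $G(a)-V\ge X$. Each improving best move is made on the next pick with probability at least $1/N$. One pick therefore decreases $X$ in expectation by at least
$$\frac1N\sum_{\text{leaves}}\min(\text{best gain},X)\ge \frac XN.$$
This holds until $\ell$ is reached or passed. Since $X$ is integral, the probability that this takes more than $t$ picks is at most $2|\Omega|D!\,(1-1/N)^t$. The expected time is $O(ND\log(2D))$.

If $V$ is a level and the run has not stopped, it leaves that level within $N$ picks in expectation. There are at most $|A|$ levels, so the total is $O(|A|ND\log(2D))$. ∎

**Proof of Lemma 5.** Define lists of words on $\{1,\dots,5\}$. Let $\mathcal W_0$ contain only the empty word, and let
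$$\mathcal W_\ell=(1,\ 2\mathcal W_{\ell-1},\ 3,\ 4\mathcal W_{\ell-1},\ 5).$$
The length of $\mathcal W_\ell$ is $L_\ell=2^{\ell+2}-3$. Number the letters of a word in $\mathcal W_n$ by levels $n,n-1,\dots$. Encode the word by setting $b_{\ell,q}=1$ exactly when it has letter $q$ at level $\ell$.

After a common prefix, consecutive words change by $1\to21$, $25\to3$, $3\to41$ or $45\to5$, with the second letter omitted at level 1. Their encodings therefore differ in at most three bits.

The encodings are exactly the Boolean vectors on which all of the following vanish:
$$E_n=\sum_q b_{n,q}-1,\qquad E_\ell=\sum_q b_{\ell,q}-b_{\ell+1,2}-b_{\ell+1,4}\quad(1\le\ell<n).$$
The position of a word in $\mathcal W_n$, counted from zero, is
$$r(\mathbf b)=\sum_{\ell=1}^n\Big(b_{\ell,2}+(L_{\ell-1}+1)b_{\ell,3}+(L_{\ell-1}+2)b_{\ell,4}+(2L_{\ell-1}+2)b_{\ell,5}\Big).$$
On every Boolean vector, $0\le r<2^{n+6}$ and $|E_\ell|\le5$. Put
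$$\Phi=r+2^{n+6}\sum_{\ell=1}^n6^{\ell-1}E_\ell.$$
If some $E_\ell$ is nonzero, then the last sum is nonzero, because the first nonzero $E_\ell$ is not divisible by 6. In that case $\Phi<0$ or $\Phi\ge2^{n+6}$. Hence for $0\le t\le2^n<L_n$, the only solution of $\Phi=t$ encodes the word in position $t$. ∎

**Proof of Lemma 6.** Only legal moves need be considered. Legal moves inside a cell preserve its effective bit, so their gains are changes in $\sigma_c$. Cells have no legal moves outside phases toss, accept and reject. The only improving move of $\bar x$ is to copy $x$, and it is available whenever they differ.

*Cells in phase toss.* A cell enters with $(\bar y_c,y_c)=(b,b)$ and $s=0$. While $y_c$ is idle, $\bar y_c$ has no legal move and each timer improves by turning to 1. By Eq. 2, $y_c$ has exactly one improving action: $\langle b,0\rangle$ if $s<k_c$, and $\langle b,1\rangle$ if $s=k_c$.

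After the former move, the timers improve only by returning to 0. After the latter, they stay at 1. In both cases $y_c$ remains at its best legal action, and $\bar y_c$ improves only by copying it. The cell finishes at $(e,e)$ with all timers equal to $\eta$. This is the only state on its way that is legal in low or high.

*Cells in phases accept and reject.* By Eq. 3, the improving moves take $(e,e)$ to $(e,b')$ and then to $(b',b')$, and turn timers to 0. The final state is the only one on the way that is legal in pause or rest.

*Backward moves of the root.* Suppose that $x\ne\bar x$. By the two preceding descriptions, moving $x$ back to $\bar x$ is legal only if every cell is in the state it had when the root left that phase. The move would then restore an earlier policy, so it is not improving.

All other legal root moves go to a successor of $\bar x$. In particular, the root advances to a successor of its own phase only after $\bar x$ has copied it and all cells have finished.

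*Forward and sideways moves of the root.* The move from rest to toss raises $V_{\rm major}$ by 1. Once the cells finish, the moves from toss to low and high have gains $3-2\Delta$ and $2\Delta-3$, respectively. Thus the root enters low if $\Delta\le1$ and high if $\Delta\ge2$. It does not subsequently switch between them.

From either phase, moving to fail raises $V_{\rm major}$ by 1. The root can enter accept only when $\bar x=\text{low}$, and hence only when $\Delta\le1$. Relative to low, accept changes $V_{\rm major}$ by
$$5\big((2B+1)\Delta+\xi\big)-3-5B,$$
where $\xi\in[-B,B]$ is the change in the sum of the battery bits. This is at most $-3$ if $\Delta\le0$, and at least 2 if $\Delta=1$.

Accept is therefore worse than both low and fail in the first case, and better than both in the second. When $\Delta=1$ it may be entered from low, or from fail before $\bar x$ has copied fail. A move from accept to fail is worse if no cell has moved, and illegal otherwise.

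If the root does not enter accept, the run reaches $x=\bar x=\text{fail}$. Let $\nu$ count the battery cells with $(b_c,\eta_c)=(0,1)$. Moving to reject changes $V_{\rm major}$ by $5\nu-4$. It is improving if $\nu\ge1$, and otherwise no move is improving. Finally, the moves from reject to pause, pause to rest, and accept to rest all raise $V_{\rm major}$. This proves the three alternatives.

*Probabilities.* Consider the picks after the root enters toss. Under the plain rule, $\eta_c=1$ exactly when all $k_c$ pairs (timer, 1) of cell $c$ are picked before the pair $(y_c,\langle b_c,0\rangle)$. The order of first appearances of all pairs is a uniform permutation, independent of the past. The event thus has probability $1/(k_c+1)$. Different cells use disjoint sets of pairs, so their coins are independent. For the greedy rule, use nodes in place of pairs.

When $x=\bar x=\text{low}$ and $\Delta=1$, the only improving moves take the root to accept or fail. The plain rule takes accept first with probability $1/2$. The greedy rule always takes it. ∎

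**Proof of Theorem 3.** Take the resting seed with counter $\mathbf b^0$ and all battery bits 0. By Lemmas 5 and 6, the counter equals $\mathbf b^t$ after $t\le2^n$ acceptances.

For $t<2^n$, the counter coins equal $\mathbf b^t\oplus\mathbf b^{t+1}$ with probability at least
$$(5n+1)^{-3}\Big(1-\frac1{5n+1}\Big)^{5n}\ge\frac1{3(5n+1)^3}.$$
So each round at count $t$ is accepted with conditional probability at least $1/(6(5n+1)^3)=2n/J$. Let $F_1$ be the event that, for some $t<2^n$, there are $J$ rounds at count $t$ without an acceptance. Then
$$\Pr(F_1)\le2^ne^{-2n}\le e^{-n}.$$

If the run stops, extend its battery coins to later rounds by independent tosses with the same law. Call a battery cell *fresh* in a round if its coin is 1 in that round and was 0 in the preceding $J$ rounds, or in all preceding rounds if there are fewer. In a given round the cells are fresh independently, each with probability at least
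$$\frac1{J+1}\Big(\frac J{J+1}\Big)^J\ge\frac1{3(J+1)}.$$
Let $F_2$ be the event that one of the first $J2^n$ rounds has no fresh cell. Since $B=9n(J+1)$,
$$\Pr(F_2)\le J2^ne^{-3n}\le e^{-n}$$
for large $n$.

Suppose neither event occurs, and consider a round at a count $t<2^n$. It is among the first $J$ rounds at that count, and hence among the first $J2^n$ rounds overall. It therefore has a fresh cell. That cell's coin was 0 in the last accepted round and in every intervening round, or in all earlier rounds if $t=0$. By Table 1 its bit is 0, so alternative 3 of Lemma 6 cannot occur.

The run thus completes $2^n$ acceptances, each of which contains a transformation. ∎

**Proof of Corollary 4.** *Case 1.* Let $V_0$ be the value of the seed in Theorem 3, and let $N_0$ be the number of non-root nodes in Section 5.2. Add a ninth action $\star$, which is illegal at those nodes. Give the root $n^3N_0$ further children, called *guards*, with designated action 0. The designated action of every other non-root node is its seed action.

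If $x=\star$, let the value be $V_0-1$ minus the number of nodes not at their designated actions. If $x\ne\star$, use the old value minus a penalty for each nonzero guard. Make this penalty so large that any such policy with a nonzero guard is worse than every policy with $x=\star$. The new value has the form of Eq. 1.

Generate the picks by independent Poisson clocks. Use rate 1 per pair for the plain rule, and rate 1 per node for the greedy rule. Each guard independently starts nonzero and receives no pick that could reset it before time $\ln(n^2N_0)$ with probability $8/(9n^2N_0)$. Some guard does so with probability at least $1-e^{-8n/9}$.

While such a guard remains, the root moves to $\star$ at rate 1 and stays there. It does so by time $\ln n$, except with probability $1/n$. All $N_0$ original nodes then take their seed actions within a further time $\ln(nN_0)$, except with probability at most $1/n$.

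On these events, the root leaves $\star$ only when all guards are 0 and all other nodes hold their seed actions. Its improving actions are then rest and toss. The guards never move again, and the proof of Theorem 3 applies.

*Case 2.* Replace each node in Section 5.2 by a path of three binary nodes, attaching its children to the last. Encode the actions of $x$ and $\bar x$ as in Table 2. Encode timer actions by 000 and 001. For $y_c$ and $\bar y_c$ in counter cells, use
$$0=000,\quad 1=011,\quad \langle0,0\rangle=100,\quad \langle0,1\rangle=001,\quad \langle1,0\rangle=111,\quad \langle1,1\rangle=010.$$
In battery cells, exchange the last two codes. The remaining codes represent the illegal actions. This gives a value function of the form in Eq. 1 with nine levels.

Every binary move is a move of the original game. Conversely, every improving move in the proof of Lemma 6 changes one bit, except the optional move from fail to accept. Neither the progress of a round nor the acceptance probability $1/2$ relies on that move. Lemma 6 and the proof of Theorem 3 therefore hold as before. ∎
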